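\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the error bounds for smoothed spectral measures of self-adjoint operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By subtracting a Taylor polynomial before localizing, we give a short proof of the pointwise and $L^p$ error bounds of Colbrook, Horning, and Townsend for smoothed spectral measures. As in their work, the kernel has order $m$ and decays like $|x|^{-m-1}$, and the measure has a H\"older or Sobolev density near the region of interest and is arbitrary elsewhere. All the bounds follow from one inequality, which needs no cutoff functions, Fourier analysis, or approximation by smooth functions. They hold for every value of the smoothing parameter, and the constants left unspecified in the original theorems can be taken to be $e$ or $2e$.
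\end{abstract}

\section{Introduction}
A Hermitian matrix is described completely by its eigenvalues and eigenvectors. For a self-adjoint operator with continuous spectrum, this role passes to its spectral measures $\mu_f$. Colbrook, Horning, and Townsend~\cite{CHT} showed how to compute a smoothed measure $K_\epsilon*\mu_f$ from the resolvent. Their main theorems~\cite[Thms.~5.2 and~5.3]{CHT} bound the difference between $K_\epsilon*\mu_f$ and the density $\rho_f$, pointwise and in $L^p$, when $K$ is an $m$th order kernel and $\mu_f$ is absolutely continuous with a regular density on an interval around the region of interest.

We prove both theorems from two observations:
\begin{enumerate}
\item The kernel reproduces polynomials of degree less than $m$, so a Taylor polynomial of $\rho_f$ can be subtracted on the whole real line, even though $\rho_f$ is only locally regular.
\item Inside the interval of regularity, what remains is a Taylor remainder. Outside it, what remains is a probability measure and a polynomial, and the decay of the kernel controls both.
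\end{enumerate}
Together these give one inequality (see Lemma~\ref{lem:main}), of which each error bound is a special case (see Theorems~\ref{thm:point} and~\ref{thm:Lp}). The hypotheses are those of~\cite{CHT}, and the conclusions are slightly stronger. The only substantive tools are Taylor's theorem and Minkowski's integral inequality.

Section~\ref{sec:setting} fixes notation and section~\ref{sec:earlier} reviews earlier arguments. We prove the basic inequality in section~\ref{sec:key}, state the error bounds in section~\ref{sec:rates}, and conclude in section~\ref{sec:end}. Appendix~\ref{sec:app} deduces the bounds from the inequality.

\section{The spectral measure and its smoothed approximations}\label{sec:setting}
Let $\mathcal{L}$ be a self-adjoint operator on a Hilbert space $\mathcal{H}$, with projection-valued measure $\mathcal{E}$, and let $f\in\mathcal{H}$ be a unit vector. Then $\mu_f(\Omega)=\langle\mathcal{E}(\Omega)f,f\rangle$ is a Borel probability measure on $\R$, and this is the only property of $\mu_f$ that we use. We write $\rho_f$ for the density of its absolutely continuous part. Thus $\mu_f$ is absolutely continuous on an interval $I$ precisely when $d\mu_f(y)=\rho_f(y)\,dy$ on $I$. The kernels are those of~\cite[Def.~5.1]{CHT}.

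\begin{definition}[$m$th order kernel]\label{def:kernel}
For an integer $m\geq1$, a Borel function $K$ on $\R$ is an $m$th order kernel if, for some constant $C_K$,
\begin{equation}\label{eq:decay}
|K(y)|\leq C_K(1+|y|)^{-m-1},\qquad y\in\R,
\end{equation}
and
\begin{equation}\label{eq:moments}
\int_\R K(y)\,dy=1,\qquad \int_\R K(y)y^j\,dy=0,\quad 1\leq j\leq m-1.
\end{equation}
\end{definition}

By~\eqref{eq:decay}, $|K(y)||y|^s$ is integrable for $0\leq s<m$. For $\epsilon>0$ we set
\[
K_\epsilon(t)=\epsilon^{-1}K(t/\epsilon),\qquad [K_\epsilon*\mu_f](x)=\int_\R K_\epsilon(x-y)\,d\mu_f(y).
\]
Regularity on a bounded interval $I$ is measured by
\begin{gather*}
\|h\|_{\mathcal{C}^n(I)}=\max_{0\leq j\leq n}\sup_I|h^{(j)}|,\qquad
\|h\|_{\mathcal{W}^{m,p}(I)}=\max_{0\leq j\leq m}\|h^{(j)}\|_{L^p(I)},\\
\|h\|_{\mathcal{C}^{n,\alpha}(I)}=\|h\|_{\mathcal{C}^n(I)}+\sup_{x\neq y\in I}\frac{|h^{(n)}(x)-h^{(n)}(y)|}{|x-y|^\alpha}.
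\end{gather*}
The versions of these norms with sums in place of maxima are larger, so our bounds hold for them too. Minkowski's integral inequality~\cite[Thm.~6.19]{Folland} states that
\[
\Big\|\int F(\cdot,t)\,dt\Big\|_{L^p}\leq\int\|F(\cdot,t)\|_{L^p}\,dt
\]
for jointly measurable $F$ and $1\leq p\leq\infty$, whenever the right-hand side is finite.

\section{Earlier approaches to the smoothing error}\label{sec:earlier}
The ingredients of our proof are classical, and our contribution is the way they are combined. Here we indicate where they come from.

\subsection{Spectral computations}
The proofs in~\cite[App.~A]{CHT} first use a cutoff function to extract a compactly supported piece of $\rho_f$. The rest of the measure is controlled by the supremum of the kernel's tail, a step that we retain. For the pointwise bound, the compactly supported piece is expanded in two separate cases, one of which requires estimates of truncated moments. For the $L^p$ bound, the authors establish H\"older regularity of $\widehat K$, build $m$ iterated antiderivatives of $K-\delta$, identify their Fourier transforms, and pass to a limit from smooth functions. Colbrook and Townsend~\cite{CT} also decompose the density in their pointwise analysis of periodic kernels.

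The closest predecessor of our pointwise argument is due to Colbrook, Horning, and Xie~\cite[App.~A, Lem.~1]{CHX}. They partition the convolution integral to obtain convergence at Lebesgue points and rates for H\"older densities. We therefore claim no novelty for splitting the integral instead of the density. Our simplification is to subtract the polynomial before splitting and to bound the result by the single weight in~\eqref{eq:weight}. No truncated moments then have to be cancelled, and the explicit pointwise and $L^p$ bounds come from the same estimate.

\subsection{Kernel density estimation}
For globally smooth densities, the bias of a high-order kernel is traditionally bounded by Taylor's theorem, together with Minkowski's inequality in the $L^2$ case~\cite[Props.~1.2 and~1.5]{Tsybakov}. We use the same remainder estimates on the interval of regularity. Skorski~\cite{Skorski} treats locally smooth densities by separating near and far regions, for kernels whose moment at the order of the expansion is finite. In Definition~\ref{def:kernel}, the $m$th absolute moment may be infinite.

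\subsection{Pointwise regularity}
Comparing a locally regular function with its Taylor polynomial on the whole line, and then using vanishing moments, is a standard device in the wavelet analysis of pointwise smoothness (see, for example, Jaffard~\cite{Jaffard}). Measuring Taylor remainders in $L^p$ goes back to Calder\'on and Zygmund~\cite{CZ}. We borrow both ideas, but use no theorem from these works.

\section{Polynomial-based approach to bound the error}\label{sec:key}
To treat points and intervals together, let $a\leq b$ and $1\leq p\leq\infty$, and write
\[
\|g\|_*=|g(a)|\quad\text{if }a=b,\qquad \|g\|_*=\|g\|_{L^p((a,b))}\quad\text{if }a<b.
\]
Minkowski's integral inequality holds for $\|\cdot\|_*$ in both cases.

\begin{lemma}\label{lem:main}
Let $K$ be an $m$th order kernel, and let $s=k+\theta$ with $k\in\{0,\dots,m-1\}$ and $\theta\in[0,1]$. Assume that, on $I=(a-\eta,b+\eta)$ with $\eta>0$, the measure $\mu_f$ is absolutely continuous and $\rho_f$ is $k$ times continuously differentiable. Set $T(x,t)=\sum_{j=0}^k\rho_f^{(j)}(x)(-t)^j/j!$, and let $M$ satisfy
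\begin{equation}\label{eq:hyp}
\max_{0\leq j\leq k}\|\rho_f^{(j)}\|_*\leq M,\qquad
\|\rho_f(\cdot-t)-T(\cdot,t)\|_*\leq M|t|^s\quad\text{for }0<|t|<\eta.
\end{equation}
Then, for every $\epsilon>0$,
\begin{equation}\label{eq:main}
\|\rho_f-K_\epsilon*\mu_f\|_*\leq\frac{C_K\|1\|_*\,\epsilon^m}{(\epsilon+\eta)^{m+1}}+eM(1+\eta^{-s})\,J\,\epsilon^s,
\end{equation}
where $J=\int_\R|K(y)|\,|y|^k\min(|y|,\eta/\epsilon)^\theta\,dy$.
\end{lemma}

\begin{proof}
For $x\in[a,b]$, define
\[
R(x,t)=\begin{cases}\rho_f(x-t)-T(x,t), & |t|<\eta,\\ -T(x,t), & |t|\geq\eta.\end{cases}
\]
Since $k<m$, \eqref{eq:moments} gives $\rho_f(x)=\int_\R K_\epsilon(t)T(x,t)\,dt$. Since $d\mu_f(y)=\rho_f(y)\,dy$ for $|x-y|<\eta$, it follows that
\begin{equation}\label{eq:identity}
[K_\epsilon*\mu_f](x)-\rho_f(x)=\int_{|x-y|\geq\eta}K_\epsilon(x-y)\,d\mu_f(y)+\int_\R K_\epsilon(t)R(x,t)\,dt.
\end{equation}
By~\eqref{eq:decay} and $\mu_f(\R)=1$, the first integral has modulus at most $C_K\epsilon^m/(\epsilon+\eta)^{m+1}$. For the second, we claim that
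\begin{equation}\label{eq:weight}
\|R(\cdot,t)\|_*\leq eM(1+\eta^{-s})\,|t|^k\min(|t|,\eta)^\theta,\qquad t\neq0.
\end{equation}
For $|t|<\eta$, this is immediate from~\eqref{eq:hyp}. For $|t|\geq\eta$, we have
\[
\|R(\cdot,t)\|_*\leq M\sum_{j=0}^k\frac{|t|^j}{j!}\leq M|t|^k\eta^\theta\sum_{j=0}^k\frac{\eta^{j-s}}{j!},
\]
and $\eta^{j-s}\leq1+\eta^{-s}$ because $0\leq j\leq s$. This proves~\eqref{eq:weight}. Taking $\|\cdot\|_*$ in~\eqref{eq:identity}, applying Minkowski's inequality and~\eqref{eq:weight}, and substituting $t=\epsilon y$ gives~\eqref{eq:main}.
\end{proof}

\section{Convergence rates for high-order kernels}\label{sec:rates}
\subsection{Pointwise convergence}
At a single point, Lemma~\ref{lem:main} yields the following bounds.

\begin{theorem}\label{thm:point}
Let $K$ be an $m$th order kernel, $x_0\in\R$, $\eta>0$, and $I=(x_0-\eta,x_0+\eta)$. Assume that $\mu_f$ is absolutely continuous on $I$, with $\rho_f\in\mathcal{C}^{n,\alpha}(I)$ for an integer $n\geq0$ and $\alpha\in[0,1)$. For every $\epsilon>0$, the error $E_\epsilon(x_0)=|\rho_f(x_0)-[K_\epsilon*\mu_f](x_0)|$ satisfies the following.
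\begin{enumerate}
\item[(i)] When $n+\alpha<m$,
\[
E_\epsilon(x_0)\leq\frac{C_K\epsilon^m}{(\epsilon+\eta)^{m+1}}+e\|\rho_f\|_{\mathcal{C}^{n,\alpha}(I)}(1+\eta^{-n-\alpha})\,\epsilon^{n+\alpha}\int_\R|K(y)||y|^{n+\alpha}\,dy.
\]
\item[(ii)] When $n+\alpha\geq m$,
\[
E_\epsilon(x_0)\leq\frac{C_K\epsilon^m}{(\epsilon+\eta)^{m+1}}+e\|\rho_f\|_{\mathcal{C}^{m}(I)}(1+\eta^{-m})\,\epsilon^m\Big(2C_K+\int_{-\eta/\epsilon}^{\eta/\epsilon}|K(y)||y|^m\,dy\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:app_point}.
\end{proof}

This implies~\cite[Thm.~5.2]{CHT} with $C(n,\alpha)=e$ and $C(m)=2e$, since the first term there has $\eta/2$ in place of $\eta$ and is therefore larger. By~\eqref{eq:decay}, the integral in (ii) is at most $2C_K\log(1+\eta/\epsilon)$. Hence, for fixed $\eta$,
\[
E_\epsilon(x_0)=\mathcal{O}(\epsilon^{n+\alpha})+\mathcal{O}(\epsilon^m\log(1/\epsilon)),\qquad\text{as }\epsilon\downarrow0.
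\]
The Poisson kernel has order $m=1$, so the case $n=0$ also recovers~\cite[Thm.~4.1]{CHT}.

\subsection{Convergence in $L^p$}
On an interval, the same lemma gives the Sobolev estimate. We read $(b-a)^{1/p}$ as $1$ when $p=\infty$.

\begin{theorem}\label{thm:Lp}
Let $K$ be an $m$th order kernel, $1\leq p\leq\infty$, $a<b$, $\eta>0$, and $I=(a-\eta,b+\eta)$. Assume that $\mu_f$ is absolutely continuous on $I$, with $\rho_f\in\mathcal{W}^{m,p}(I)$. Then, for every $\epsilon>0$,
\begin{align*}
\|\rho_f-K_\epsilon*\mu_f\|_{L^p((a,b))}\leq{}&\frac{C_K(b-a)^{1/p}\epsilon^m}{(\epsilon+\eta)^{m+1}}\\
&+2eC_K\|\rho_f\|_{\mathcal{W}^{m,p}(I)}(1+\eta^{-m})\log\Big(1+\frac{\eta}{\epsilon}\Big)\epsilon^m.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:app_Lp}.
\end{proof}

This implies~\cite[Thm.~5.3]{CHT} with $C(m)=2e$.\footnote{The norm printed as $\mathcal{W}^{k,p}$ in that bound is $\mathcal{W}^{m,p}$, as its hypothesis and proof show.} That theorem assumes $p<\infty$, has $\eta/2$ in the first term, and has the larger factor $\log(1+(b-a+2\eta)/\epsilon)$ in the second.

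\section{Conclusions}\label{sec:end}
The pointwise and $L^p$ bounds for $m$th order kernels are instances of the single inequality~\eqref{eq:main}. In particular, it covers the rational kernels of~\cite[Sec.~5.1]{CHT}, for which $K_\epsilon*\mu_f$ is computed from finitely many resolvent evaluations. Positivity of $\mu_f$ is not needed, so the results also hold for finite signed measures once the first term of each bound is multiplied by the total variation.

\appendix
\section{Proofs of the error bounds}\label{sec:app}
In each case we verify~\eqref{eq:hyp} by Taylor's theorem and then estimate $J$. The first condition in~\eqref{eq:hyp} is immediate from the choice of $M$. We write $r=\eta/\epsilon$ and note from~\eqref{eq:decay} that
\begin{equation}\label{eq:square}
|K(y)||y|^{m-1}\leq C_K(1+|y|)^{-2}.
\end{equation}

\subsection{The pointwise bounds}\label{sec:app_point}
\begin{proof}[Proof of Theorem~\ref{thm:point}]
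We apply Lemma~\ref{lem:main} with $a=b=x_0$, so that $\|1\|_*=1$.

(i) Take $k=n$, $\theta=\alpha$, and $M=\|\rho_f\|_{\mathcal{C}^{n,\alpha}(I)}$. For $0<|t|<\eta$, Lagrange's form of the remainder gives a point $\xi$ with $|\xi-x_0|\leq|t|$ (namely $\xi=x_0-t$ if $n=0$) such that
\[
|\rho_f(x_0-t)-T(x_0,t)|=\frac{|t|^n}{n!}\big|\rho_f^{(n)}(\xi)-\rho_f^{(n)}(x_0)\big|\leq M|t|^{n+\alpha}.
\]
So~\eqref{eq:hyp} holds, and $J\leq\int_\R|K(y)||y|^{n+\alpha}\,dy$.

(ii) Here $n\geq m$, because $\alpha<1$. Take $k=m-1$, $\theta=1$, and $M=\|\rho_f\|_{\mathcal{C}^m(I)}$. Lagrange's remainder is at most $M|t|^m/m!$, so~\eqref{eq:hyp} holds. By~\eqref{eq:square},
\[
J\leq\int_{-r}^r|K(y)||y|^m\,dy+2C_K\int_r^\infty\frac{r\,dy}{(1+y)^2}\leq\int_{-r}^r|K(y)||y|^m\,dy+2C_K.\qedhere
\]
\end{proof}

\subsection{The $L^p$ bound}\label{sec:app_Lp}
\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
We apply Lemma~\ref{lem:main} with $k=m-1$, $\theta=1$, and $M=\|\rho_f\|_{\mathcal{W}^{m,p}(I)}$, noting that $\|1\|_*=(b-a)^{1/p}$. A function in $\mathcal{W}^{m,p}(I)$ has a $\mathcal{C}^{m-1}$ representative whose $(m-1)$th derivative is absolutely continuous~\cite[Sec.~8.2]{Brezis}. For this representative, $x\in(a,b)$, and $0<|t|<\eta$, Taylor's formula reads
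\[
\rho_f(x-t)-T(x,t)=\frac{(-t)^m}{(m-1)!}\int_0^1(1-u)^{m-1}\rho_f^{(m)}(x-ut)\,du.
\]
Since $(a-ut,b-ut)\subset I$, Minkowski's inequality bounds the $L^p((a,b))$ norm of the right-hand side by $M|t|^m/m!$. So~\eqref{eq:hyp} holds, and~\eqref{eq:square} gives
\[
J\leq2C_K\Big(\int_0^r\frac{y\,dy}{(1+y)^2}+\frac{r}{1+r}\Big)=2C_K\log(1+r).\qedhere
\]
\end{proof}

\begin{thebibliography}{9}
\bibitem{Brezis} H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.
\bibitem{CZ} A.~P. Calder\'on and A.~Zygmund, \emph{Local properties of solutions of elliptic partial differential equations}, Studia Math., 20 (1961), pp.~171--225.
\bibitem{CHT} M.~J. Colbrook, A.~Horning, and A.~Townsend, \emph{Computing spectral measures of self-adjoint operators}, SIAM Rev., 63 (2021), pp.~489--524; arXiv:2006.01766.
\bibitem{CHX} M.~J. Colbrook, A.~Horning, and T.~Xie, \emph{Computing generalized eigenfunctions in rigged Hilbert spaces}, arXiv:2410.08343.
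\bibitem{CT} M.~J. Colbrook and A.~Townsend, \emph{Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems}, Comm. Pure Appl. Math., 77 (2024), pp.~221--283; arXiv:2111.14889.
\bibitem{Folland} G.~B. Folland, \emph{Real Analysis: Modern Techniques and Their Applications}, 2nd ed., Wiley, 1999.
\bibitem{Jaffard} S.~Jaffard, \emph{Pointwise smoothness, two-microlocalization and wavelet coefficients}, Publ. Mat., 35 (1991), pp.~155--168.
\bibitem{Skorski} M.~Skorski, \emph{Kernel density estimation bias under minimal assumptions}, arXiv:1901.00331.
\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\end{thebibliography}
\end{document}
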